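# Dimension-Free Approachability in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vector-valued Markov game, a learner tries to bring its average return close to a convex target set while facing unknown dynamics and an arbitrary opponent. The best known regret after $K$ episodes is $\tilde O(\sqrt{\min\{d,S\}\,\mathrm{poly}(H)\,SABK})$, where $d$ is the payoff dimension, $H$ the horizon, $S$ the number of states, and $A,B$ the numbers of actions of the two players. It has been open whether the factors $\min\{d,S\}$ and $B$ are necessary. We settle both questions. For Euclidean payoffs, a mirror descent cost player and a nearly optimistic policy player achieve regret $\tilde O(\sqrt{H^3SABK})$, with no dependence on $d$ and no burn-in term. We also prove a lower bound of $\Omega(\sqrt{H^3SABK})$ for $d=2$ and polynomially large $K$. Together, the bounds determine the minimax rate up to logarithmic factors.

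## 1 Introduction

In multi-objective reinforcement learning (RL), every step produces a vector of payoffs. A network controller, for example, may have to keep the delays of many users within acceptable ranges. These requirements describe a set of acceptable average returns. When another party also influences the system, the controller should reach this set whatever that party does.

This goal is known as *approachability* (Blackwell, 1956). Yu et al. (2021) brought it to Markov games with unknown transitions. For payoffs in the Euclidean unit ball, their regret is $\tilde O(\sqrt{\min\{d,S\}\,\mathrm{poly}(H)\,SABK})$. The factor $\min\{d,S\}$ also appears in the reward-free approach of Miryoosefi and Jin (2022). It arises because the scalar cost that the learner optimizes depends on the data, so both analyses cover all possible costs. The lower bound inherited from single-agent RL is only $\Omega(\sqrt{H^3SAK})$ (Domingues et al., 2021).

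*Online Apprenticeship Learning* (OAL; Shani, Zahavy and Mannor, 2022) addresses a different problem: matching an expert on every cost in a class. It runs two no-regret learners, one choosing costs and one choosing policies optimistically, and bounds the overall error by the sum of their regrets. The expert serves as a witness that every cost can be met.

In this work, we use a similar scheme in a game with no expert. We construct a fictitious expert for each cost, and then use the cost player's regret guarantee a second time, as a compression scheme. In the Euclidean case, any cost can be reproduced to accuracy $\alpha$ by replaying $1/\alpha^2$ of its updates. A cost with such a short description can overfit the samples of only a few state-action triples at once, and an exploration bonus of order $1/n$ pays for this overfitting. The result is regret $\tilde O(\sqrt{H^3SABK})$ (Theorem 1). A matching lower bound (Theorem 2) shows that the product $AB$ is necessary with only two objectives.

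## 2 Preliminaries

We consider episodic Markov games with states $\mathcal S$, learner actions $\mathcal A$, opponent actions $\mathcal B$, horizon $H$ and a fixed initial state $s_1$. There are $N=HSAB$ tuples $x=(h,s,a,b)$. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and denote its dual unit ball by $\Theta$.

A visit to $x$ produces a next state drawn from $P_x$ and, independently, a payoff vector of norm at most $1$ with mean $r(x)$. Both $P$ and $r$ are unknown. The players move simultaneously, and the learner then observes both actions, the payoff and the next state. The opponent may know the game, the learner's algorithm and the entire past. We write $R_k$ for the sum of the payoffs in episode $k$, and $v^{\pi,\nu}$ for the expected return of Markov policies $\pi,\nu$.

Each $\theta\in\Theta$ defines a zero-sum game in which the learner minimizes the cost $\langle\theta,r(x)\rangle$. Its values satisfy $V^\theta_{H+1}=0$ and

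$$Q^\theta(x)=\langle\theta,r(x)\rangle+P_xV^\theta_{h+1},\qquad V^\theta_h(s)=\min_{p\in\Delta(\mathcal A)}\max_b\ \mathbb E_{a\sim p}\,Q^\theta(h,s,a,b).$$

Let $\mathrm{val}(\theta)=V_1^\theta(s_1)$. The opponent has a Markov policy $\nu_\theta$ with $\langle\theta,v^{\pi,\nu_\theta}\rangle\ge\mathrm{val}(\theta)$ for all $\pi$.

The symbols $\lesssim$ and $C$ stand for absolute constants only, and $z_+=\max\{z,0\}$.

### 2.1 Mirror Descent over Costs

We say that the norm has *regret constant* $\rho\ge1$ if, for every $T$, some deterministic online algorithm picks $\theta_j\in\Theta$ before seeing $g_j$ and guarantees

$$\max_{\theta\in\Theta}\sum_{j=1}^T\langle\theta-\theta_j,g_j\rangle\le\rho\sqrt T\qquad\text{whenever all }\|g_j\|\le1.\tag{1}$$

Mirror descent (MD) gives $\rho=1$ for the Euclidean norm, $\rho=\sqrt{p-1}$ for $\ell_p$ with $2\le p<\infty$, and $\rho=\sqrt{2\log(2d)}$ for $\ell_\infty$ (see Orabona, 2019).

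### 2.2 Approachability

Let $F:\mathbb R^d\to\mathbb R$ be a known convex and $1$-Lipschitz function, and set

$$F^\star=\max_\nu\min_\pi F(v^{\pi,\nu}).$$

The main example is the distance to a closed convex set $W$. In that case, $F^\star=0$ is Blackwell's condition that every opponent policy has a response whose return lies in $W$. Our algorithm needs neither this condition nor the value of $F^\star$.

## 3 Online Approachability

We evaluate the learner on the returns that it collects while learning.

**Definition 1 (Approachability Regret).**
$$\mathrm{Reg}(K)=K\Big(F\Big(\frac1K\sum_{k=1}^KR_k\Big)-F^\star\Big).$$

In place of a real expert, we associate with each cost a *fictitious expert* whose return is

$$e(\theta)\in\operatorname*{arg\,min}_{\|e\|\le H}\ F(e)-\langle\theta,e\rangle.$$

It can be computed without knowing the game. The following lemma plays the role that feasibility of the expert plays in OAL.

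**Lemma 1.** For every $\theta\in\Theta$, we have $F(e(\theta))-F^\star\le\langle\theta,e(\theta)\rangle-\mathrm{val}(\theta)$.

### 3.1 Approachability Scheme

**Algorithm 1: Scheme.** For $k=1,\dots,K$:

1. Receive $\theta_k$ from the cost player and set $e_k=e(\theta_k)$.
2. Let the policy player choose $\pi_k$ for the cost $\theta_k$.
3. Play $\pi_k$ and observe $R_k$.
4. Update the cost player of (1) with $g_k=(R_k-e_k)/(2H)$.

**Policy update.** The policy player must compete with the value of each announced cost. Its regret is

$$\mathrm{Reg}_\pi(K)=\sum_k\big(\langle\theta_k,R_k\rangle-\mathrm{val}(\theta_k)\big).$$

**Cost update.** The cost player looks for a cost on which the learner falls behind the expert. By (1), its regret satisfies

$$\mathrm{Reg}_c(K)=\max_{\theta\in\Theta}\sum_k\langle\theta-\theta_k,R_k-e_k\rangle\le2\rho H\sqrt K.$$

### 3.2 Convergent Approachability

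It remains to specify the policy player. For a confidence level $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set

$$L=2\log\frac{10NK}{\delta},\qquad t=\frac{\min\{1,\sqrt{N/K}\}}{10\rho H},\qquad\kappa=\frac{C_0L^3}{t}.$$

We split the visits to each $x$ into disjoint *batches*. Batch $i=(x,m)$ consists of visits $2^m,\dots,2^{m+1}-1$. It has size $n_i=2^m$, empirical transition $\hat P_i$ and mean payoff $\hat r_i$. The *active* batch of $x$ is its last completed one. Each batch defines the backup

$$T_iV=-\frac1t\log\hat P_i\,e^{-tV}.$$

**Algorithm 2: Policy player in episode $k$.** Set $V^k_{H+1}=0$. For $h=H,\dots,1$:

1. For each $x$ in layer $h$, set $Q^k(x)=-H$ if $x$ is unvisited. Otherwise, with $i$ its active batch, set
$$Q^k(x)=\max\big\{-H,\ \langle\theta_k,\hat r_i\rangle+T_iV^k_{h+1}-\kappa/n_i\big\}.$$
2. For each $s$, let $V^k_h(s)$ be the value of the matrix game $Q^k(h,s,\cdot,\cdot)$, and let $\pi_k(\cdot\mid h,s)$ be the learner's minimax strategy in it.

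An episode thus requires one backward pass with $HS$ matrix games, one convex program for $e_k$, and one MD step. Our **main result** is the following.

**Theorem 1.** For every $K$ and every opponent, Algorithms 1 and 2 satisfy, with probability at least $1-\delta$,

$$\mathrm{Reg}(K)\lesssim\rho L^4\sqrt{H^3SABK}.$$

For Euclidean payoffs the bound is independent of $d$. For $\ell_\infty$, which measures the largest violation among $d$ constraints, it grows as $\sqrt{\log d}$.

The proof is in Appendix A. It starts from the inequality

$$\mathrm{Reg}(K)\le\underbrace{\sum_k\big(V_1^k(s_1)-\mathrm{val}(\theta_k)\big)}_{\text{(i)}}+\underbrace{\sum_k\big(\langle\theta_k,R_k\rangle-V_1^k(s_1)\big)}_{\text{(ii)}}+\underbrace{\mathrm{Reg}_c(K)}_{\text{(iii)}}.$$

**Term (i).** The bonus does not guarantee that every backup is optimistic. We show that for each cost, the violations of optimism summed over all batches are only $\tilde O(t\rho^2H^2)$. Summing over batches before maximizing over costs is what gives the optimal power of $H$.

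**Term (ii).** The functions $V^k$ also depend on the times at which batches were completed. We charge this dependence once to each batch, and obtain the bound $\tilde O(N/t+t\rho^2H^2K)$.

**Term (iii).** This is at most $2\rho H\sqrt K$.

## 4 Discussion and Related Work

**The role of the cost player.** Our decomposition resembles that of Shani, Zahavy and Mannor (2022). Related reductions to online linear optimization appear in Abernethy, Bartlett and Hazan (2011), Agrawal and Devanur (2014) and Yu et al. (2021). Dann et al. (2023) use the $\ell_\infty$ geometry for constrained MDPs. Deriving a cover from an online learner is an idea of T. Zhang (2002). The new step is Lemma 5, which turns such covers into a single error budget shared by all batches.

**On the factor $\min\{d,S\}$.** Wu, Braverman and Yang (2021) obtain this factor for RL with adversarial preferences. They also report a matching lower bound, adapted from the reward-free construction of Jin et al. (2020). That construction uses $e^{\Omega(d)}$ scalar rewards that are a constant apart in the supremum norm. By Lemma 4, such a family requires $\rho^2\log N\gtrsim d$. It therefore does not fit the Euclidean or $\ell_\infty$ normalization when $d$ is large.

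**Differences from adversarial MDPs.** Recent work attains $\sqrt S$ dependence in adversarial MDPs (Tiapkin, Chzhen and Stoltz, 2025; Levy et al., 2026; Li and Tsuchiya, 2026). Like the policy player of OAL, those algorithms compete with one policy under fixed dynamics. Here the opponent affects the transitions and the benchmark changes with $\theta_k$. For this reason our policy player plans in each episode, whereas the one in OAL takes a single MD step.

**Other tools.** Doubling batches, with a union bound over their schedules, come from Z. Zhang et al. (2024). Bonuses of order $1/n$ were used by Ménard et al. (2021), and exponential utilities for exploration by O'Donoghue (2021).

**Limitations.** We assume, as Yu et al. do, that the opponent's actions are observed. We do not determine the rate for norms with large $\rho$, such as $\ell_1$, or the dependence on $B$ below the threshold on $K$ in Theorem 2.

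## 5 A Matching Lower Bound

With scalar payoffs, the regret in a matrix game need not depend on $B$ (Auer et al., 2002), and the equilibrium of a zero-sum Markov game can be learned with a sample size proportional to $A+B$ (Bai, Jin and Yu, 2020). With two objectives, the regret depends on the product $AB$.

**Theorem 2.** Let $S\ge4$, $A,B\ge2$, $H\ge2\log_2S$ and $K\ge H^3SAB^5$. Equip $\mathbb R^2$ with any $\ell_p$ norm, $2\le p\le\infty$, and let $F$ be the distance to $W=\{(y,u):y+|u|\le0\}$. For every learner, there are a game with known deterministic payoffs and $F^\star=0$, and an oblivious opponent, such that

$$\mathbb E\,\mathrm{Reg}(K)\gtrsim\sqrt{H^3SABK}.$$

The proof is in Appendix D. Each opponent action hides a separate exploration problem, and each cost in the construction requires solving only one of them. The opponent moves through these costs along a martingale, so the losses from all the problems add up under the final cost. Theorems 1 and 2 give the Euclidean minimax rate $\tilde\Theta(\sqrt{H^3SABK})$ for every $d\ge2$ in this range of parameters.

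## References

- Abernethy, J.; Bartlett, P.; Hazan, E. 2011. Blackwell approachability and no-regret learning are equivalent. *COLT*.
- Agrawal, S.; Devanur, N. 2014. Bandits with concave rewards and convex knapsacks. *EC*.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Aumann, R.; Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.
- Bai, Y.; Jin, C.; Yu, T. 2020. Near-optimal reinforcement learning with self-play. *NeurIPS*.
- Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Dann, C.; Mansour, Y.; Mohri, M.; Schneider, J.; Sivan, B. 2023. Pseudonorm approachability and applications to regret minimization. *ALT*.
- Domingues, O.; Ménard, P.; Kaufmann, E.; Valko, M. 2021. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
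- Jin, C.; Krishnamurthy, A.; Simchowitz, M.; Yu, T. 2020. Reward-free exploration for reinforcement learning. *ICML*.
- Levy, O.; Rosenberg, A.; Cohen, A.; Mansour, Y. 2026. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- Li, M.; Tsuchiya, T. 2026. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Ménard, P.; et al. 2021. Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Miryoosefi, S.; Jin, C. 2022. A simple reward-free approach to constrained reinforcement learning. *ICML*.
- O'Donoghue, B. 2021. Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.
- Orabona, F. 2019. A modern introduction to online learning. arXiv:1912.13213.
- Shani, L.; Zahavy, T.; Mannor, S. 2022. Online apprenticeship learning. *AAAI*.
- Tiapkin, D.; Chzhen, E.; Stoltz, G. 2025. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. *AISTATS*.
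- Wu, J.; Braverman, V.; Yang, L. 2021. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Yu, T.; Tian, Y.; Zhang, J.; Sra, S. 2021. Provably efficient algorithms for multi-objective competitive RL. *ICML*.
- Zhang, T. 2002. Covering number bounds of certain regularized linear function classes. *JMLR*.
- Zhang, Z.; Chen, Y.; Lee, J.; Du, S. 2024. Settling the sample complexity of online reinforcement learning. *COLT*.

## Appendix A: Analysis

We first reduce Theorem 1 to a bound on the policy player. We then prove that bound on the good event of Appendix B, using the elementary facts in Appendix C.

### A.1 The Fictitious Expert

*Proof of Lemma 1.* Choose $\pi$ so that $v=v^{\pi,\nu_\theta}$ satisfies $F(v)\le F^\star$. Since $\|v\|\le H$,

$$F(e(\theta))-\langle\theta,e(\theta)\rangle\le F(v)-\langle\theta,v\rangle\le F^\star-\mathrm{val}(\theta).\qquad\square$$

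### A.2 Regret of the Scheme

**Lemma 2 (Regret Decomposition).** $\mathrm{Reg}(K)\le\mathrm{Reg}_\pi(K)+\mathrm{Reg}_c(K)$.

*Proof.* Since $F$ is convex and $1$-Lipschitz,

$$\mathrm{Reg}(K)\le\sum_k\big(F(e_k)-F^\star\big)+\Big\|\sum_k(R_k-e_k)\Big\|.$$

The norm equals $\sum_k\langle\theta_k,R_k-e_k\rangle+\mathrm{Reg}_c(K)$. Apply Lemma 1 to each term of the first sum. $\square$

**Lemma 3 (Regret of the Policy Player).** For any adaptively chosen $\theta_1,\dots,\theta_K\in\Theta$, with probability at least $1-\delta$, Algorithm 2 satisfies $\mathrm{Reg}_\pi(K)\lesssim\rho L^4H\sqrt{NK}$.

*Proof of Theorem 1.* Combine Lemmas 2 and 3 with $\mathrm{Reg}_c(K)\le2\rho H\sqrt K$ and $N=HSAB$. $\square$

### A.3 Policy Optimization

Let $\mathcal I$ be the set of batches $(x,m)$ with $0\le m\le\log_2K$, so that $|\mathcal I|\le N\min\{K,L\}$. For $i=(x,m)$, write $P_i=P_x$ and define

$$f_i[V]=\frac{e^{-t(V-P_iV)}-1}{t}.$$

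*Proof of Lemma 3.* If $K\le N$, the trivial bound $2HK$ suffices. Assume from now on that $K>N$, so that $t=\sqrt{N/K}/(10\rho H)$.

By Lemma 6, with probability at least $1-\delta/2$, every batch $i=(x,m)$ satisfies

$$\|\hat r_i-r(x)\|\le7t\rho^2+\frac{L}{tn_i}.\tag{2}$$

On the same event, for all $k$ and all batches $i$, with $h$ the layer of $i$,

$$|(\hat P_i-P_i)f|\le P_if+\frac{C(L^3+Lw_i)}{tn_i}+D_{ik}+\frac CK,\qquad\sum_iD_{ik}\lesssim t\rho^2H^2L^2.\tag{3}$$

Inequality (3) holds in each of two cases, with nonnegative numbers $w_i,D_{ik}$ that depend on the case:

- **(a)** $f=f_i[V^{\theta_k}_{h+1}]$, with $\sum_iw_i\lesssim L^2$;
- **(b)** $f=f_i[V^k_{h+1}]$, with $\sum_iw_i\lesssim NL^3$.

None of these constants depends on $C_0$.

**Term (i).** Let $i$ be the active batch of $x$. Lemma 7(c) and case (a) give

$$T_iV^{\theta_k}_{h+1}-P_xV^{\theta_k}_{h+1}\le2(-\hat P_if)_+\le\frac{CL^3}{tn_i}+2D_{ik}+\frac CK.$$

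Using (2), for $C_0$ large enough,

$$\langle\theta_k,\hat r_i\rangle+T_iV^{\theta_k}_{h+1}-\kappa/n_i\le Q^{\theta_k}(x)+2D_{ik}+7t\rho^2+C/K.$$

Let $G_h=\max_s(V_h^k(s)-V_h^{\theta_k}(s))_+$. Both $T_i$ and the value of a matrix game are monotone and commute with adding constants. Moreover $Q^{\theta_k}\ge-H$, which covers clipped and unvisited entries. Hence

$$G_h\le G_{h+1}+2\sum_{i\text{ in layer }h}D_{ik}+7t\rho^2+C/K.$$

Summing over $h$ and $k$ shows that Term (i) is $\lesssim t\rho^2H^2L^2K+H$.

**Term (ii).** Let $x$ be the tuple visited at step $h$ of episode $k$, and define

$$\zeta_{kh}=\big(\langle\theta_k,r(x)\rangle+P_xV^k_{h+1}-Q^k(x)\big)_+\le3H,\qquad\mathcal V_{kh}=\mathrm{Var}_{P_x}(V^k_{h+1}).$$

Because $\pi_k$ is minimax, the conditional mean of $Q^k(x)$ before the actions are drawn is at most $V^k_h(s_h)$. Let $R_{kh}$ be the observed payoff. Then

$$\langle\theta_k,R_{kh}\rangle+V^k_{h+1}(s_{h+1})-V_h^k(s_h)-\zeta_{kh}$$

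has nonpositive conditional mean and magnitude $O(H)$. By telescoping and Azuma's inequality, with probability at least $1-\delta/4$,

$$\text{Term (ii)}\le\sum_{k,h}\zeta_{kh}+CH\sqrt{HKL}.\tag{4}$$

First visits contribute at most $3HN$ to the sum. At any other visit, Lemma 7(b,c) gives, with $f=f_i[V^k_{h+1}]$,

$$\begin{aligned}\zeta_{kh}&\le\|\hat r_i-r(x)\|+\kappa/n_i+P_if+|(\hat P_i-P_i)f|\\&\le2t\mathcal V_{kh}+\frac{C(L^3+Lw_i)}{tn_i}+D_{ik}+7t\rho^2+\frac CK,\end{aligned}$$

where the second line uses (2) and case (b). Batch $i$ is active for at most $2n_i$ visits, and the batches used within one episode are distinct. Therefore

$$\sum_{k,h}\zeta_{kh}\le2t\sum_{k,h}\mathcal V_{kh}+C\Big(\frac{NL^4}{t}+t\rho^2H^2L^2K\Big).\tag{5}$$

It remains to bound the variances against an arbitrary opponent. Fix $k$ and put $Z_h=H-V^k_h(s_h)$ and $Y=H-Q^k(x)$. Both lie in $[0,2H]$.

Given $x$, the variable $Z_{h+1}$ has variance $\mathcal V_{kh}$ and mean $\mu\ge Y-1-\zeta_{kh}$. It follows that

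$$\mu^2\ge Y^2+2Y(\mu-Y)\ge Y^2-4H(1+\zeta_{kh}).$$

Before the actions are drawn, $\mathbb EY\ge Z_h\ge0$, and so $\mathbb EY^2\ge Z_h^2$. Consequently,

$$\mathcal V_{kh}-(Z_{h+1}^2-Z_h^2)-4H(1+\zeta_{kh})$$

has nonpositive conditional mean and magnitude $O(H^2)$. We telescope, apply Azuma's inequality, and use $K\ge H$. With probability at least $1-\delta/4$,

$$\sum_{k,h}\mathcal V_{kh}\le4H\sum_{k,h}\zeta_{kh}+CH^2K\sqrt L.$$

Substitute this into (5). Since $8tH\le4/5$, rearranging gives

$$\sum_{k,h}\zeta_{kh}\lesssim NL^4/t+t\rho^2H^2L^2K\lesssim\rho L^4H\sqrt{NK}.$$

Together with (4), the bound on Term (i), and $H\le N$, this proves the lemma. $\square$

### A.4 Costs Compression

For a finite set $\mathcal R$ of vectors of norm at most $1$, let $|\theta|_{\mathcal R}=\max_{v\in\mathcal R}|\langle\theta,v\rangle|$.

**Lemma 4 (Compression by the Cost Player).** For $\alpha\in(0,1]$, the set $\Theta$ has an $\alpha$-net in $|\cdot|_{\mathcal R}$, contained in $\Theta$, of size at most $(2|\mathcal R|+1)^{\rho^2/\alpha^2}$.

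*Proof.* Fix $\theta\in\Theta$ and run the algorithm of (1) with $T=\lceil\rho^2/\alpha^2\rceil$. As long as $|\theta-\theta_j|_{\mathcal R}>\alpha$, feed it some $g_j\in\pm\mathcal R$ with $\langle\theta-\theta_j,g_j\rangle>\alpha$.

If this continued for $T$ rounds, the regret would exceed $\alpha T\ge\rho\sqrt T$. So an iterate within $\alpha$ of $\theta$ is reached after at most $T-1\le\rho^2/\alpha^2$ updates. That iterate is determined by a word of at most this length over $\pm\mathcal R$. $\square$

## Appendix B: Failure Events

We draw in advance an independent sequence of payoffs and next states for every $x$, and use its $j$-th entry at the $j$-th visit. This leaves the law of the interaction unchanged and defines all batches, including those that are never completed.

In the next lemma we condition on all payoff samples. We take $\mathcal R$ to consist of all $r(x)$ and all $\hat r_i$.

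**Lemma 5 (Shared Error Budget).** Let $\Sigma$ be a finite set. Suppose that, for $\sigma\in\Sigma$, $k\le K$ and $\theta\in\Theta$, the function $V_h^{\sigma,k,\theta}:\mathcal S\to[-H,H]$ depends only on the transition samples of layers $h,\dots,H$, and that

$$\|V_h^{\sigma,k,\theta}-V_h^{\sigma,k,\theta'}\|_\infty\le H|\theta-\theta'|_{\mathcal R}.$$

Then the following holds with probability at least $1-\delta/10$. For every $\sigma$ and every sequence $\theta_1,\dots,\theta_K$, there are $w_i,D_{ik}\ge0$ such that (3) holds for $f=f_i[V_{h+1}^{\sigma,k,\theta_k}]$, and $\sum_iw_i\lesssim L(L+\log|\Sigma|)$.

*Proof.*

**Step 1: A chain that preserves second moments.** Let $J=\lceil\log_2(HK)\rceil\le L$. For $1\le j\le J$, let $\mathcal N_j$ be the net of Lemma 4 at scale $2^{-j}$, and let $\mathcal N_0=\{0\}$. For $\theta'\in\mathcal N_j$, define

$$f^{j}_{i,k,\theta'}=\phi_j\circ f_i[V_{h+1}^{\sigma,k,\theta'}],\qquad\phi_j(z)=\mathrm{sign}(z)\,\big(|z|-3H2^{-j}\big)_+.$$

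By Lemma 7(a), $f^0_{i,k,0}=0$.

A *test* at level $j$ is a triple $\tau=(k,\theta',\theta'')\in[K]\times\mathcal N_j\times\mathcal N_{j-1}$. It assigns to each batch the function $g_i^\tau=f^j_{i,k,\theta'}-f^{j-1}_{i,k,\theta''}$. Let $\lambda_j$ be the logarithm of twice the number of level-$j$ tests. By Lemma 4, $\lambda_j\lesssim4^j\rho^2L$.

Given $\theta_k$, let $\tau_{jk}$ be the test formed from its nearest points in $\mathcal N_j$ and $\mathcal N_{j-1}$. By Lemma 7(a) and the definition of $\phi_j$, the level-$j$ approximation lies pointwise between $0$ and $f$, and within $6H2^{-j}$ of $f$. Thus $g_j=g_i^{\tau_{jk}}$ satisfies

$$|g_j|\le|f|,\qquad\|g_j\|_\infty\le\beta_j:=18H2^{-j},\qquad\Big\|f-\sum_{j=1}^Jg_j\Big\|_\infty\le\frac6K.\tag{6}$$

**Step 2: A joint bound over batches.** For $g=g_i^\tau$, let $u_i(\tau)$ be the least $u\ge0$ such that

$$|(\hat P_i-P_i)g|\le\sqrt{2uP_ig^2/n_i}+u\|g\|_\infty/n_i.$$

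The function $g$ is fixed once we condition on the later layers. Under this conditioning, Bernstein's inequality gives $\Pr(u_i(\tau)>y)\le2e^{-y}$.

For a set $\mathcal U$ of at most $K$ level-$j$ tests, define

$$Y_i(\mathcal U)=\max_{\tau\in\mathcal U}\,(u_i(\tau)-L)_+,\qquad\Phi(\mathcal U)=\sum_iY_i(\mathcal U),$$

with $Y_i(\emptyset)=0$. Given the later layers,

$$\Pr(Y_i>y)\le2Ke^{-L-y}\le e^{-y}/|\mathcal I|,$$

and hence $\mathbb Ee^{Y_i/2}\le1+1/|\mathcal I|$. The variables $Y_i$ of one layer are conditionally independent. Integrating out layers $1,2,\dots,H$ in that order gives $\mathbb Ee^{\Phi(\mathcal U)/2}\le e$.

There are at most $2^{-m}e^{m\lambda_j}$ sets of size $m$. By Markov's inequality and a union bound, with probability at least $1-\delta/10$, all $\sigma$, $j$ and $\mathcal U$ satisfy

$$\Phi(\mathcal U)\le2\lambda_j|\mathcal U|+\Lambda,\qquad\Lambda:=2+2\log(10J|\Sigma|/\delta).\tag{7}$$

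The rest of the proof is deterministic.

**Step 3: Splitting the error between batches and episodes.** Fix $\sigma$ and $\theta_1,\dots,\theta_K$. Let $\mathcal U_j$ maximize $\Phi(\mathcal U)-4\lambda_j|\mathcal U|$ over the subsets of $\{\tau_{j1},\dots,\tau_{jK}\}$.

Comparison with the empty set gives $4\lambda_j|\mathcal U_j|\le\Phi(\mathcal U_j)$. With (7), this yields $\Phi(\mathcal U_j)\le2\Lambda$. Define

$$q_{ij}=L+Y_i(\mathcal U_j),\qquad y_{ijk}=(u_i(\tau_{jk})-q_{ij})_+.$$

Comparison with $\mathcal U_j\cup\{\tau_{jk}\}$ gives

$$\sum_iy_{ijk}=\Phi(\mathcal U_j\cup\{\tau_{jk}\})-\Phi(\mathcal U_j)\le4\lambda_j.$$

Set $w_i=\sum_jY_i(\mathcal U_j)$ and $D_{ik}=t\sum_j\beta_j^2y_{ijk}$. Then

$$\sum_iw_i\le2J\Lambda\lesssim L(L+\log|\Sigma|),\qquad\sum_iD_{ik}\le4t\sum_j\beta_j^2\lambda_j\lesssim t\rho^2H^2L^2.$$

**Step 4: Summing the chain.** Abbreviate $q=q_{ij}$, $y=y_{ijk}$ and $n=n_i$. We claim that

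$$|(\hat P_i-P_i)g_j|\le\sqrt{2qP_if^2/n}+\beta_jq/n+3\beta_j\sqrt{y/n}.$$

If $y\le n$, this follows from $u_i(\tau_{jk})\le q+y$ and (6). If $y>n$, it holds because the left side is at most $2\beta_j$.

By the AM–GM inequality and $\beta_j\le1/t$, the right side is at most

$$\frac{tP_if^2}{4J}+\frac{(2J+1)q+3}{tn}+t\beta_j^2y.$$

Sum over $j$, add the remainder from (6), and use $tP_if^2/4\le P_if$ from Lemma 7(b). This gives (3). $\square$

**Lemma 6 (Good Event).** With probability at least $1-\delta/2$, inequality (2) and both cases of (3) hold.

*Proof.* For (2), run the algorithm of (1) on the vectors $g_j=(\xi_j-r(x))/2$, where $\xi_j$ are the payoffs in batch $i$. The terms $\langle\theta_j,g_j\rangle$ are martingale differences bounded by $1$. With probability at least $1-e^{-L}$, we therefore have $\|\sum_jg_j\|\le\rho\sqrt{n_i}+\sqrt{2n_iL}$, and so

$$\|\hat r_i-r(x)\|\le5\rho\sqrt{L/n_i}\le7t\rho^2+L/(tn_i).$$

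A union bound over batches costs at most $\delta/10$.

For case (a), apply Lemma 5 with $|\Sigma|=1$ to the true values $V^\theta$.

For case (b), let $\Sigma=[K+1]^{\mathcal I}$, so that $\log|\Sigma|\le NL^2$. A schedule $\sigma\in\Sigma$ specifies the first episode in which each batch is available. Let $V^{\sigma,k,\theta}$ be the output of Algorithm 2 for cost $\theta$ when each $x$ uses its largest batch available in episode $k$, and is treated as unvisited if there is none.

For fixed $(\sigma,k,\theta)$, the layer-$h$ output lies in $[-H,H]$ and uses only samples from layers $h,\dots,H$. The Lipschitz condition holds in both cases because $P_x$, $T_i$, clipping and the value of a matrix game are nonexpansive in the supremum norm. Finally, $V^k=V^{\sigma,k,\theta_k}$ for the realized schedule. The three failure probabilities sum to at most $3\delta/10$. $\square$

## Appendix C: Useful Lemmas

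**Lemma 7 (Exponential Backup).** Let $V,V':\mathcal S\to[-H,H]$, $t\le1/(10H)$ and $f=f_i[V]$. Then:

- **(a)** $\|f\|_\infty\le3H$ and $\|f-f_i[V']\|_\infty\le3\|V-V'\|_\infty$;
- **(b)** $\frac t4P_if^2\le P_if\le t\,\mathrm{Var}_{P_i}(V)$;
- **(c)** $-\hat P_if\le T_iV-P_iV\le2(-\hat P_if)_+$.

*Proof.* Let $U=V-P_iV$, so that $|tU|\le1/5$. On this range, $U\mapsto(e^{-tU}-1)/t$ is $e^{1/5}$-Lipschitz and vanishes at zero. This gives (a), and also $P_if^2\le e^{2/5}P_iU^2$.

Since $P_iU=0$, Taylor's theorem gives

$$\tfrac12e^{-1/5}\,tP_iU^2\le P_if\le\tfrac12e^{1/5}\,tP_iU^2.$$

Part (b) follows because $e^{3/5}<2$.

For (c), note that $T_iV-P_iV=-t^{-1}\log(1+t\hat P_if)$, and that $-z\le-\log(1+z)\le2(-z)_+$ for $z\ge-1/2$. $\square$

We also use two standard inequalities.

**Bernstein.** For the empirical law $\hat P$ of $n$ independent draws from $P$ and a fixed function $g$, with probability at least $1-2e^{-y}$,
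$$|(\hat P-P)g|\le\sqrt{2yPg^2/n}+y\|g\|_\infty/n.$$

**Azuma.** A sum of $n$ adapted variables, each with nonpositive conditional mean and magnitude at most $c$, is $\lesssim c\sqrt{ny}$ with probability at least $1-e^{-y}$.

## Appendix D: Proof of the Lower Bound

The waiting state and tree below follow Domingues et al. (2021). Revealing a hidden parameter along a martingale is a device from repeated games with incomplete information (Aumann and Maschler, 1995).

### D.1 The Game

Set

$$H_1=\lfloor H/4\rfloor,\qquad\ell=\lfloor\log_2S\rfloor-2,\qquad M=H_12^\ell A,$$
$$n=\lfloor K/(B-1)\rfloor,\qquad\varepsilon=\tfrac18\sqrt{M/n},\qquad\gamma=2\varepsilon H_1.$$

Then $M\ge2$ and $HSA/64\le M\le HSA/16$. Since $n\ge K/(2B)$, we have $\gamma^2\le H^3SAB/(2048K)$. The assumption on $K$ therefore gives $\gamma\le1/(20B^2)$, and in particular $\varepsilon\le1/4$.

Label the opponent's actions $0,\dots,B-1$, and put $p_0=-1$ and $p_b=b/B$ for $b\ge1$. Give each learner action a sign $\eta\in\{\pm1\}$, with both signs present. An episode proceeds as follows.

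1. At step $1$, in a waiting state, the payoff is $\frac15(2\eta p_b-p_b^2,\,-2\eta)+(\gamma,0)$.
2. Through its signs, the learner chooses one of the steps $2,\dots,H_1+1$ at which to leave the waiting state. It is forced to leave at the last of these. It then descends a binary tree of depth $\ell$.
3. At the leaf, the triple $z=(\text{step},\text{leaf},\text{learner action})$ is one of $M$ *sites*. If the opponent plays $b'$ there, the payoff is $\frac15(-p_{b'}^2,\,2p_{b'})$.
4. The next state is *good* with probability $\frac12+\varepsilon\mathbf 1\{z=z_{b'}\}$, and *bad* otherwise. Here $z_0,\dots,z_{B-1}$ are hidden sites.
5. Both states are absorbing. In each of the last $H_1$ steps, the good state pays $(-1,0)$ and the bad state pays $(1,0)$.

All other payoffs are zero, and every payoff has norm at most $1$. The game uses $2^{\ell+1}+2\le S$ states. Absorption occurs by step $H_1+\ell+3\le H-H_1+1$.

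For $c\in[-1,1]$, the expected return in direction $(1,c)$, given $(\eta,b,z,b')$, is

$$\tfrac15\big[2\eta(p_b-c)-p_b^2+2cp_{b'}-p_{b'}^2\big]+\gamma\mathbf 1\{z\ne z_{b'}\}.\tag{8}$$

### D.2 The Target Is Approachable

Fix $c\in[-1,1]$, and let $b(c)$ minimize $|c-p_b|$. Let the learner draw $\eta$ with mean $c$ and then visit the site $z_{b(c)}$. The mean of (8) over $\eta$ is

$$-\tfrac15(c-p_b)^2-\tfrac15(c-p_{b'})^2+\gamma\mathbf 1\{z_{b(c)}\ne z_{b'}\}.$$

This is nonpositive, because $b'\ne b(c)$ implies $|c-p_{b'}|\ge1/(2B)$.

For a fixed Markov $\nu$, the set of returns $v^{\pi,\nu}$ is compact and convex, being a linear image of an occupancy polytope. The minimax theorem gives

$$\min_\pi\max_{|c|\le1}\langle(1,c),v^{\pi,\nu}\rangle=\max_{|c|\le1}\min_\pi\langle(1,c),v^{\pi,\nu}\rangle\le0.$$

Some response therefore has its return in $W$, and $F^\star=0$.

### D.3 The Opponent

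Draw the hidden sites independently and uniformly. Divide time into $B-1$ phases of $n$ episodes. The opponent uses one action throughout each phase, and keeps its last action in any remaining episodes.

It plays action $1$ in phase $1$. After playing $j$ in phase $j<B-1$, it moves to $j+1$ with probability $(1+p_j)/(1+p_{j+1})$. Otherwise it plays $0$ from then on. These choices use independent coins. Phase $j$ is thus played with action $j$ with probability $(1+p_1)/(1+p_j)\ge1/2$.

Let $b_k$ be the action in episode $k$, and let $c_k=p_{b_k}$. By construction, the conditional mean of $c_K$ given the history through episode $k$ is $c_k$. Also, $F(v)\ge\frac12\langle(1,c),v\rangle$ for all $|c|\le1$, and the bracket in (8) vanishes when $b=b'$ and $c=p_b$. Writing $z^k$ for the site visited in episode $k$, we obtain

$$\begin{aligned}2\,\mathbb E\,\mathrm{Reg}(K)&\ge\sum_k\mathbb E\langle(1,c_K),R_k\rangle\\&=\sum_k\mathbb E\langle(1,c_k),R_k\rangle=\gamma\sum_k\Pr(z^k\ne z_{b_k}).\end{aligned}\tag{9}$$

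### D.4 Each Phase Requires New Exploration

Fix $j\ge1$. Condition on the other hidden sites, and on opponent coins for which phase $j$ uses action $j$. Let $\mathbb P_z$ be the law of the history through that phase when $z_j=z$, and let $\mathbb P_0$ be the law when action $j$ favors no site. Let $T_z$ count the visits to $z$ during the phase.

Action $j$ is not used earlier, and $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\le4\varepsilon^2\,\mathbb E_0T_z$. Since $\sum_zT_z=n$, Pinsker's and Jensen's inequalities yield

$$\frac1M\sum_z\mathbb E_zT_z\le\frac nM+n\sqrt{\frac{2\varepsilon^2n}{M}}\le\frac{3n}4.$$

Each phase therefore contributes at least $\frac12\cdot\frac n4$ to the last sum in (9). Using $(B-1)n\ge K/2$, we conclude that

$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{\gamma(B-1)n}{16}\ge\frac{\gamma K}{32}\ge\frac{H_1}{128}\sqrt{M(B-1)K}\gtrsim\sqrt{H^3SABK}.$$

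This holds on average over the hidden sites, and hence for some fixed choice of them. Theorem 2 follows. $\square$
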